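# Hard-Label Consensus Without Interpolation: Sharp Convergence and Optimal Round Complexity for Federated Co-Training

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated co-training (FedCT), $m$ clients repeatedly vote on the labels of $n$ public examples and retrain on the consensus. The existing convergence guarantee requires every client to fit every labeling with vanishing error. We allow any number $k$ of the clients to have arbitrary model classes and to approach only the best fit in their class. Suppose a label is replaced when it is outvoted by a margin $\gamma$, and let $g=\gamma+m-k$. We prove that FedCT converges almost surely under independent optimization errors of probability $\varepsilon_t$ whenever $\sum_t\varepsilon_t^{\lceil g/2\rceil}<\infty$, and that this criterion is sharp. The case $k=0$ replaces the existing bound by an asymptotically exact one. Without optimization errors, the consensus changes at most $kn/g$ times, and the leading constant is optimal. Moreover, if $k/g$ exceeds an absolute constant and $m$ is subexponential in $n$, every consensus mechanism needs $\Omega(kn/g)$ rounds to find a stable labeling in the worst case. This includes randomized mechanisms with unlimited memory.

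## 1 Introduction

*Do shared pseudo-labels settle when clients are unable to memorize them?* In federated co-training (Abourayya et al. 2025a), clients send hard predictions on a public dataset $U$ to a server and use the majority vote as additional training labels. The protocol places no restriction on the local learners, so it can be run with small decision trees or rule sets.

Its convergence theory is more restrictive. Proposition 1 of Abourayya et al. (2025a) assumes that $m\ge3$ clients all reach training accuracy $1-c/t$ in round $t$, for all labelings of $U$. Treating the votes as independent, it bounds the probability that the consensus fails to settle by round $t_0$ by

$$
|U|\,(4c)^{m/2}\,\zeta(m/2,\,t_0+1),\tag{1}
$$

where $\zeta(x,t_0+1)=\sum_{t>t_0}t^{-x}$ is the Hurwitz zeta function. This assumption forces every model class to shatter $U$. It also describes a regime in which perfectly trained clients never revise a label. When clients have limited capacity, they keep disagreeing with the consensus, and one revision can trigger another.

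We give an analysis that covers both regimes and all mixtures of them. The paper makes three contributions:

(i) A sharp convergence criterion for arbitrary model classes, which contains (1) and improves its exponent (Prop. 1). With plain majority voting and error rate $c/t$, only two clients need to be able to fit all labelings. With a margin of three votes, none do.

(ii) A guarantee without independence or vanishing errors for clients whose training never lowers their training accuracy (Prop. 2).

(iii) The asymptotically exact worst-case number of rounds of FedCT (Prop. 3), and a lower bound of the same order for every consensus mechanism (Prop. 4).

## 2 Related Work

**Convergence of label sharing:** Co-training goes back to Blum and Mitchell (1998). To our knowledge, (1) is the strongest previous guarantee that the consensus of FedCT becomes constant. FedMosaic (Abourayya et al. 2025b) reaches approximate stationarity under a bounded-drift assumption, which its authors justify by that guarantee. FedCoFiT (Abourayya, Kleesiek, and Kamp 2026) reaches stationarity up to a term that depends on pseudo-label noise. For distillation from vote histograms, Achanta and Reed (2026) sketch a contraction of client disagreement up to a noise floor. These analyses concern smooth objectives and do not bound the number of changes of a hard consensus.

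**Potentials and local search:** Our upper bounds use a decreasing potential, as in the classical analyses of $k$-means (Lloyd 1982) and threshold networks (Goles, Fogelman-Soulié, and Pellegrin 1985). Convergence times of majority dynamics on graphs are studied by Frischknecht, Keller, and Wattenhofer (2013). Summability criteria for vanishing noise are familiar from simulated annealing (Hajek 1988), and keeping the best model so far is the pocket idea of Gallant (1990).

Our general lower bound follows Aldous (1983) and Aaronson (2006) in hiding a local minimum at the end of a random walk. Their exponential bounds do not carry over, because the potential of FedCT is Lipschitz and has a small range. We therefore construct a Lipschitz landscape, realize it by voting risk minimizers, and bound the server's progress without losing a logarithmic factor.

## 3 Federated Co-Training with Arbitrary Model Classes

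**Preliminaries:** Let $n=|U|$, let $\mathcal Y$ be a finite set of classes, and let $d$ be the Hamming distance on labelings $\mathcal Y^U$. Client $i\in[m]$ has a private dataset $D^i$, a model class $\mathcal H^i$, and the objective

$$
J^i(h,L)=R^i(h)+d(h(U),L).
$$

The private loss $R^i:\mathcal H^i\to\mathbb R$ is arbitrary, provided the minimum of $J^i(\cdot,L)$ is always attained. It may include weights and a regularizer. If $R^i$ counts errors on $D^i$, then $J^i$ counts training errors on $D^i\cup(U,L)$.

A *target* of client $i$ for $L$ is the prediction $h(U)$ of a minimizer $h$ of $J^i(\cdot,L)$. A client *interpolates* if, for every $L$, its only target is $L$. This holds, for example, if it can reach zero training error on all labelings. We assume that clients $k+1,\dots,m$ interpolate and assume nothing about the classes of the first $k$. The choice $k=m$ is always admissible.

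**The Protocol:** We index communication rounds by $t$. In round $0$, clients train on their private data and the server forms a labeling $L_0$. In round $t\ge1$, client $i$ trains a model $h^i_t$ on $D^i\cup(U,L_{t-1})$ and sends $L^i_t=h^i_t(U)$. For each $u\in U$, the server picks a label with the most votes. It adopts this label as $L_t(u)$ if it leads $L_{t-1}(u)$ by at least $\gamma\in[m]$ votes, and otherwise keeps the old label.

For $\gamma=1$, this is FedCT with majority vote and ties resolved in favor of the current label. A *label change* is a pair $(t,u)$ with $L_t(u)\ne L_{t-1}(u)$. FedCT *converges* if there are finitely many label changes. Throughout, let

$$
g=\gamma+m-k,\qquad r=\lceil g/2\rceil .
$$

With two classes, every lead has the parity of $m$, so one may assume $\gamma\equiv m\pmod 2$ without altering the protocol. We call this the *binary setting*. In it, $g\equiv k\pmod 2$, and a label changes exactly when at least $q=(k+g)/2$ clients vote against it.

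**Convergence Analysis:** Training may miss its target, subject to the following condition.

**Assumption 1.** There are numbers $\varepsilon_t\in[0,1]$ and (possibly random) targets $Z^i_t$ for $L_{t-1}$ such that, for all $t\ge1$, $u\in U$, and sets $I$ of $r$ clients,

$$
\mathbb P\big(L^i_t(u)\ne Z^i_t(u)\text{ for all }i\in I\big)\le\varepsilon_t^{\,r}.
$$

This holds if, given the past, each vote deviates with probability at most $\varepsilon_t$ and any $r$ clients deviate independently. Dependence across examples and rounds is unrestricted. Let $e_t(u)$ be the number of deviating votes on $u$ in round $t$. We call the clients *exact* if they always send a target.

**Proposition 1.** *For any model classes, private losses, and initial consensus, the following hold.*

*(a) Under Assumption 1, for every $t_0\ge0$, at most $kn$ label changes occur after round $t_0$ with probability at least $1-\delta$, where*

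$$
\delta=n\binom mr\sum_{t>t_0}\varepsilon_t^{\,r}.
$$

*In particular, FedCT converges almost surely if $\sum_t\varepsilon_t^r<\infty$.*

*(b) If $e_t(u)\le e<g/2$ for all $t$ and $u$, then there are at most $kn/(g-2e)$ label changes in total, even if the deviations are adversarial.*

*(c) In the binary setting, for all $m,k,\gamma$ and every sequence with $\sum_t\varepsilon_t^r=\infty$, there is an instance satisfying Assumption 1 on which FedCT almost surely fails to converge.*

*Proof (sketch).* Sum the optimal objective values of the first $k$ clients. As a function of the consensus, this sum varies by at most $kn$, whatever the size of the private datasets. A label change lowers it by at least $g-2e_t(u)$, which is positive unless at least $r$ votes deviate. For (c), split the first $k$ clients evenly between the classes, so that $r$ deviations can always overturn the consensus. $\square$

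App. A contains the complete proofs of the proposition and the next two corollaries.

The proof of (1) models each vote as independently reproducing the last consensus with probability at least $1-c/t$. That model satisfies Assumption 1 with $k=0$ and $Z_t^i=L_{t-1}$.

**Corollary 1.** *Let $m\ge2$, $k=0$, and $\gamma=1$, and let Assumption 1 hold with $\varepsilon_t\le c/t$. Then $r=\lfloor m/2\rfloor+1$, and the probability of any label change after round $t_0$ is at most*

$$
n\binom mr c^{\,r}\,\zeta(r,t_0+1).
$$

*For $m\ge3$ and $t_0\ge c$, this is smaller than (1) by a factor of at least $\sqrt{mt_0/c}$. It is attained up to a factor $1+o(1)$ as $t_0\to\infty$.*

For $k>0$, we can measure accuracy against the best model in the class, however poor that model is.

**Corollary 2.** *Let each $R^i$ count errors. Suppose that, given the past, the clients train independently and each has expected training accuracy within $c/t$ of the best in its class. If $g\ge3$, then FedCT converges almost surely. In the binary setting with $g\le2$, it may almost surely fail to converge.*

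The condition $g\ge3$ holds if two clients interpolate, or if $\gamma\ge3$.

**Arbitrary Learning Algorithms:** Minimizing a surrogate loss does not by itself ensure convergence. Take three clients without private data and three public examples with labels $\pm1$. Client $i$ fits least squares without intercept on a single feature, equal to $3$ on the $i$-th example and $-1$ on the others, and predicts the sign. On $L=(1,1,1)$, each client fits the coefficient $1/11$, so the next consensus is $-L$. By symmetry, the consensus alternates forever.

A local check prevents this. Under the *pocket rule*, a client trains a candidate by any method and adopts it only if it has strictly fewer errors on the current training set than the previous model.

**Proposition 2.** *Let each $R^i$ count errors, let $|D^i|+n\le N$, and put $B=\lfloor mN/\gamma\rfloor$.*

*(a) If $J^i(h^i_t,L_{t-1})\le J^i(h^i_{t-1},L_{t-1})$ for all $i$ and $t$, then every run has at most $B$ label changes.*

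*(b) Suppose all clients use the pocket rule and that, in each round $t>t_0$, each candidate minimizes the training error with probability at least $p$ given the past. Then, for every integer $w\ge1$, the probability of a label change after round $t_0+Bw$ is at most $Bm(1-p)^w$.*

The proof is in App. B. If the candidates satisfy the accuracy assumption of Corollary 2, Markov's inequality gives $p=1/2$ for $t_0\ge2Nc$. The pocket rule thus yields an exponentially decaying failure probability, with neither independence nor interpolation.

## 4 Round Complexity of FedCT

By Prop. 1(b), exact clients change the consensus in at most $kn/g$ rounds. For plain majority voting with odd $m$ and $k=m$, this allows each label to be revised $m$ times on average. Almost that many revisions can occur.

**Proposition 3.** *In the binary setting, let $K=k/g\ge3$. There are exact clients and an initial consensus for which all minimizers along the run are unique and the consensus changes in at least*

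$$
\big\lfloor K\big(n-3\lceil\log_2(Kn)\rceil\big)\big\rfloor
$$

*rounds. If $\log m=o(n)$, the worst case is therefore $(1-o(1))\,kn/g$.*

*Proof (sketch).* We round a slowly decreasing function on the Hamming cube in $k$ staggered ways, obtaining $k$ private losses. Whenever the function drops by $g/k$ along an edge, at least $q$ of these losses drop by a full unit, which is enough to win the vote. A Gray code combined with a slow counter gives a long path without shortcuts. $\square$

The complete argument is in App. C.

Could a better server be faster? It might weight clients, extrapolate from earlier rounds, or send probing labelings. Define a *consensus mechanism* as any randomized algorithm that chooses each broadcast from all previous individual votes, including those of round $0$. It does not see the private losses. For clients whose votes are a deterministic function of the broadcast, call $L$ *stable* if the votes it elicits leave it unchanged under the margin-$\gamma$ rule. With exact clients, one of the first $\lfloor kn/g\rfloor+1$ broadcasts of FedCT is stable.

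**Proposition 4.** *In the binary setting, suppose $mn\le2^{n/100}$. For every consensus mechanism, there are deterministic exact clients such that, with probability at least $1-2^{-n/80}$, none of the first*

$$
2\Big\lfloor\frac{k}{64(g+2)}\Big\rfloor\Big\lfloor\frac n{200}\Big\rfloor
$$

*broadcasts is stable. These clients minimize their number of training errors in every round, including round $0$, and hold at most $n$ private examples each.*

*Proof (sketch).* We apply the same rounding to a landscape whose only local minimum is the end of a random walk of length $\Theta(kn/g)$. The votes on a labeling depend only on the landscape next to it. A broadcast reveals $\ell$ further steps of the walk with probability exponentially small in $\min\{\ell,n\}$. A weighted union bound then shows that the server gains only a constant number of steps per round on average. $\square$

The complete argument is in App. D. For $k\ge64(g+2)$ and $mn\le 2^{n/100}$, finding a stable labeling thus has round complexity $\Theta(kn/g)$, and FedCT attains it. For plain majority voting with $k=m$, this is $\Theta(mn)$.

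## 5 Discussion and Conclusion

The convergence of FedCT does not depend on clients memorizing the public labels. The single quantity $g$ determines both how much optimization noise the protocol tolerates and how long it can run. An interpolating client contributes to $g$ exactly as one additional vote of margin does.

These results have limitations. Like (1), they concern stabilization and do not imply that the limit is accurate. Prop. 1 measures the fit to public labels by the 0-1 loss, so surrogate-loss learners are covered only if they satisfy Assumption 1 or the monotonicity condition of Prop. 2. Our margin rule retains contested labels, whereas the qualified majority of Abourayya et al. (2025a) drops them. Finally, the lower bounds use constructed model classes, and Prop. 4 also chooses how clients break ties between minimizers. Whether faster mechanisms exist under unique minimizers or iid data remains open.

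# Supplementary Material

## A Proof of Proposition 1

Let $F^i(L)=\min_hJ^i(h,L)$ and $\Phi=\sum_{i\le k}F^i$. Each $F^i$ is a minimum of functions that are 1-Lipschitz for $d$. Hence $|\Phi(L)-\Phi(L')|\le kn$ for all $L,L'$.

Evaluating the minimizer behind $Z^i_t$ on the new consensus gives

$$
F^i(L_t)\le F^i(L_{t-1})+d(Z^i_t,L_t)-d(Z^i_t,L_{t-1}).
$$

Summing over $i\le k$ yields

$$
\Phi(L_{t-1})-\Phi(L_t)\ge\sum_{u:\,L_t(u)\ne L_{t-1}(u)}\mu_t(u),
$$

where $\mu_t(u)$ is the lead of the new label over the old one among $Z^1_t(u),\dots,Z^k_t(u)$.

Among the actual votes, the new label leads by at least $\gamma$. Replacing a deviating vote by its target lowers this lead by at most $2$. Removing the $m-k$ interpolating targets, which all equal the old label, raises it by $m-k$. Therefore $\mu_t(u)\ge g-2e_t(u)$. Telescoping gives, for all $t_1>t_0$,

$$
\sum_{t=t_0+1}^{t_1}\ \sum_{u:\,L_t(u)\ne L_{t-1}(u)}\big(g-2e_t(u)\big)\le kn.\tag{2}
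$$

**(a)** By a union bound over $t>t_0$, $u\in U$, and sets of $r$ clients, we have $e_t(u)\le r-1$ for all $t>t_0$ and all $u$ with probability at least $1-\delta$. Every summand in (2) is then at least $g-2(r-1)\ge1$, so there are at most $kn$ changes after $t_0$. If the series converges, then $\delta\to0$ as $t_0\to\infty$, which gives almost sure convergence.

**(b)** Take $t_0=0$ in (2). Every summand is at least $g-2e$.

**(c)** Let $n=1$ and give every client the two constant classifiers. Of the first $k$ clients, $\lfloor k/2\rfloor$ hold two private examples of class $0$, and the others hold two of class $1$. Their targets always equal their own class. The remaining clients have no private data and interpolate.

In round $t$, let each client independently output its non-target classifier with probability $\eta_t=\min\{\varepsilon_t,1/2\}$. Then Assumption 1 holds and $\sum_t\eta_t^r=\infty$.

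Whatever the current label is, at least $\lfloor k/2\rfloor$ targets oppose it. Choose that many opposing clients and $q-\lfloor k/2\rfloor=r$ further clients. Given the past, all $q$ vote against the label with probability at least $2^{-\lfloor k/2\rfloor}\eta_t^r$. These lower bounds have an infinite sum, so the conditional Borel–Cantelli lemma gives infinitely many changes almost surely. $\square$

The proofs of (a) and (b) also apply with $\gamma=0$, that is, with arbitrary tie-breaking at the server, as long as $g\ge1$.

**Proof of Corollary 1.** The bound is (a) with $k=0$. We have $\binom mr\le2^m/\sqrt m$ and $r\ge(m+1)/2$. For $t>t_0\ge c$, it follows that

$$
\binom mr(c/t)^r\le\sqrt{\frac c{mt_0}}\;(4c/t)^{m/2}.
$$

Summing gives the comparison with (1).

For tightness, take two classes and let all votes deviate independently with probability $\min\{1,c/t\}$. Label changes are then independent events, each of probability $\pi_t=(1+O(1/t))\binom mr(c/t)^r$. As $t_0\to\infty$, the probability of some change after $t_0$ is $1-\prod_{t>t_0}(1-\pi_t)^n\sim n\sum_{t>t_0}\pi_t$. $\square$

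**Proof of Corollary 2.** Let $N=n+\max_i|D^i|$. A client's excess number of training errors is a nonnegative integer with conditional mean at most $Nc/t$. Its model therefore fails to be a minimizer with conditional probability at most $Nc/t$. Choose $Z_t^i=L_t^i$ whenever the model is a minimizer, and any target otherwise. By conditional independence, Assumption 1 holds with $\varepsilon_t=\min\{1,Nc/t\}$.

If $g\ge3$, then $r\ge2$ and (a) applies. If $g\le2$, then $r=1$, and the instance in (c) with $\varepsilon_t=\min\{1,c/t\}$ is a counterexample. $\square$

## B Proof of Proposition 2

**(a)** Let $\Psi_t=\sum_{i=1}^mJ^i(h^i_t,L_t)\in[0,mN]$. Every label change removes at least $\gamma$ disagreements between the votes and the consensus. Thus

$$
\Psi_t\le\sum_{i=1}^mJ^i(h^i_t,L_{t-1})-\gamma\, d(L_t,L_{t-1})\le\Psi_{t-1}-\gamma\, d(L_t,L_{t-1}).
$$

Summing over $t$ proves the claim.

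**(b)** Let $\tau_0=t_0$. Let $\tau_j$ be the $j$-th round after $t_0$ in which the consensus changes, or $\infty$ if there is none. The pocket rule satisfies the hypothesis of (a), so $\tau_{B+1}=\infty$.

Suppose the consensus does not change in rounds $\tau_j+1,\dots,\tau_j+w$, and every client draws a minimizing candidate in at least one of them. In round $\tau_j+w$, all clients then hold minimizers, and their votes leave the consensus unchanged. No candidate can be strictly better, so models and consensus stay fixed forever.

Since $\tau_j$ is a stopping time, a given client fails in all $w$ rounds with probability at most $(1-p)^w$. Hence

$$
\mathbb P(\tau_j+w<\tau_{j+1}<\infty)\le m(1-p)^w.
$$

A change after round $t_0+Bw$ requires this event for some $j\in\{0,\dots,B-1\}$. A union bound completes the proof. $\square$

## C Proof of Proposition 3

We identify labelings with $\{0,1\}^n$, write $|x|$ for the Hamming weight, and call labelings at distance $1$ *neighbors*. Both lower bounds use the following lemma.

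**Lemma 1.** *Let $f:\{0,1\}^n\to\mathbb R$ be 1-Lipschitz. For $i\in[k]$, define*

$$
G^i(x)=2\Big\lfloor\frac{f(x)+|x|}2+\frac{i-1}k\Big\rfloor-|x|.
$$

1. *For neighbors $x,y$, we have $|G^i(x)-G^i(y)|=1$. In particular, $G^i$ is 1-Lipschitz.*
2. *For all $x,y$, we have $|G^i(x)-f(x)|<2$ and $|G^i(x)-G^i(y)-f(x)+f(y)|<2$.*
3. *For all $x$, we have $kf(x)-2<\sum_iG^i(x)\le kf(x)$.*
4. *Let $a\equiv k\pmod2$. If $x,y$ are neighbors with $f(y)\le f(x)-a/k$, then $G^i(y)=G^i(x)-1$ for at least $(k+a)/2$ indices $i$.*

*Proof.* Along an edge that increases the weight, $(f+|\cdot|)/2$ increases by an amount in $[0,1]$. The floor increases by $0$ or $1$, which proves item 1.

All values of $G^i-f$ lie in $\big(2(i-1)/k-2,\ 2(i-1)/k\big]$, which proves item 2.

Hermite's identity $\sum_{i=1}^k\lfloor z+(i-1)/k\rfloor=\lfloor kz\rfloor$ gives $\sum_iG^i(x)=2\lfloor k(f(x)+|x|)/2\rfloor-k|x|$, which proves item 3.

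For item 4, item 3 gives $\sum_i(G^i(x)-G^i(y))>a-2$. This is a sum of $k$ signs, so it has the parity of $a$ and is at least $a$. $\square$

**The path.** Let $b=\lceil\log_2(Kn)\rceil$ and $T=\lfloor K(n-3b)\rfloor$. We may assume $T\ge1$. We define a path $W_0,\dots,W_T$ in the cube, with $W_0=0$.

Step $t$ is *slow* if $\lfloor t/K\rfloor>\lfloor(t-1)/K\rfloor$. Each slow step flips a previously unused coordinate among the first $n-3b$. There are $\lfloor T/K\rfloor\le n-3b$ slow steps.

The other steps are *fast* and use the last $3b$ coordinates. They follow a Hamiltonian path of $\{0,1\}^b$, with each bit stored in three copies that are flipped one at a time. This path is long enough because $2^b>T$.

Two states that are $j$ fast steps apart differ in at least $\min\{j,3\}$ fast coordinates. Indeed, if they lie on the same or on consecutive edges of the Hamiltonian path, they differ in exactly $j$. Otherwise they lie on disjoint edges, so some bit is constant on each edge and has different values on the two.

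Now let $j=|t-t'|$. We claim that

$$
d(W_t,W_{t'})=j\ \text{ if }j\le2,\qquad d(W_t,W_{t'})\ge j/K+2\ \text{ if }j\ge3.\tag{3}
$$

If fewer than three of the intervening steps are fast, the distance is $j$, which is at least $j/K+2$ for $j,K\ge3$. Otherwise, the fast coordinates contribute at least $3$ and the slow ones more than $j/K-1$. This proves (3).

**The clients.** The function $f(x)=\min_t\{d(x,W_t)-t/K\}$ is 1-Lipschitz, and (3) gives $f(W_t)=-t/K$. Apply Lemma 1 to $f$. Client $i\le k$ has one model for each $W_t$, with private loss $G^i(W_t)-t/(2T)$. The other clients interpolate. Set $L_0=W_0$.

Suppose the consensus is $W_t$. Since $G^i$ is 1-Lipschitz,

$$
G^i(W_{t'})+d(W_{t'},W_t)\ge G^i(W_t),
$$

with equality for $t'=t$. Both sides are integers, so the term $-t'/(2T)$ makes the largest $t'$ with equality the unique minimizer. Item 2 and (3) exclude equality for $t'\ge t+3$. Every target is therefore $W_t$, $W_{t+1}$, or $W_{t+2}$.

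Let $t<T$. By item 4 with $a=g$, at least $q$ clients have equality at $t+1$. They vote for $W_{t+1}$ or $W_{t+2}$, so the coordinate of step $t+1$ changes.

If $t+2\le T$, we must also check that the coordinate of step $t+2$ does not change. The differences $G^i(W_t)-G^i(W_{t+2})$ are even by item 1 and exceed $-2$ by item 2, so they are nonnegative. By item 3, their sum is less than $2g+2$. At most $g$ of them equal $2$, so at most $g<q$ clients vote for $W_{t+2}$.

The next consensus is thus $W_{t+1}$, and FedCT traverses all $T$ steps. $\square$

## D Proof of Proposition 4

Put

$$
\beta=\frac{g+2}k,\qquad\rho=\Big\lfloor\frac1{64\beta}\Big\rfloor,\qquad Q=\Big\lfloor\frac n{200}\Big\rfloor,\qquad T=\rho n.
$$

We may assume $\rho,Q\ge1$. Then $\beta\le1/64$, $\beta T\le n/64$, and $T+1\le mn\le2^{n/100}$. We must show that the first $2\rho Q$ broadcasts are unstable.

**Step 1: The landscape.** Let $W_0=0,W_1,\dots,W_T$ be a random walk that flips an independent uniform coordinate in each step. For $0\le\sigma\le T$, define

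$$
f_\sigma(x)=\min\Big\{\beta|x|,\ \min_{0\le t\le\sigma}\big(d(x,W_t)-\beta t\big)\Big\}.
$$

These functions are 1-Lipschitz, nonincreasing in $\sigma$, and bounded by $n/64$ in absolute value. Let $f=f_T$.

Every $x\ne W_T$ has a neighbor $y$ with $f(y)\le f(x)-\beta$. To see this, consider a term that attains the minimum at $x$.

- If it is the term of $W_t$ and $x\ne W_t$, step toward $W_t$.
- If it is the term of $W_t$ and $x=W_t$, then $t<T$, and we step to $W_{t+1}$.
- If only $\beta|x|$ attains the minimum, then $x\ne W_0$, and we step toward $0$.

**Step 2: The clients.** Fix labelings $z^1,\dots,z^k$, independent of the walk, with pairwise distance at least $n/4$. They can be chosen greedily: by Hoeffding's inequality, a ball of radius $n/4$ covers at most a fraction $e^{-n/8}<1/k$ of the cube.

Apply Lemma 1 to $f$ and let $M=\lceil n/64\rceil+2$. Then $|G^i|<M$ and $4M\le n/4$. Client $i\le k$ has one ordinary model for each labeling $y$, with private loss $G^i(y)+M$. It also has a special model that predicts $z^i$ and has private loss $0$. All these losses are integers in $[0,2M]$. We realize them on $2M\le n$ private examples by letting each model misclassify the prescribed number.

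In round $0$, client $i\le k$ sends $z^i$, the prediction of its unique private minimizer. Clients $i>k$ have no private data and can produce every labeling. They send $0$ in round $0$ and echo the broadcast afterwards. Round $0$ therefore reveals nothing about the walk.

Let $\nu(x)$ be the neighbor of $x$ with the smallest value of $f$, with ties resolved by coordinate order. On a broadcast $x$, client $i\le k$ sends

- $z^i$, if $d(z^i,x)<G^i(x)+M$;
- otherwise $\nu(x)$, if $G^i(\nu(x))=G^i(x)-1$;
- otherwise $x$.

Since $G^i$ is 1-Lipschitz, the best ordinary model has objective value $G^i(x)+M$. The clients are therefore exact.

The first case requires $d(z^i,x)<2M$, so it applies to at most one client. If $x\ne W_T$, Step 1 and item 4 of Lemma 1 with $a=g+2$ show that at least $(k+g+2)/2-1=q$ clients send $\nu(x)$. Hence *no labeling other than $W_T$ is stable.*

The votes on $x$ depend only on the values of $f$ on the set $\mathcal N(x)$ consisting of $x$ and its neighbors.

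**Step 3: Progress.** Fix the random bits of the mechanism and let $x_1,x_2,\dots$ be its broadcasts. Put $\sigma_0=0$, and let $\sigma_j$ be the least $\sigma$ such that $f_\sigma=f$ on $\mathcal N(x_1)\cup\dots\cup\mathcal N(x_j)$. This sequence is nondecreasing. If $x_j=W_T$, then $\sigma_j=T$, because $f(W_T)=-\beta T<\min_x f_{T-1}(x)$.

Let $x_j^\sigma$ be the $j$-th broadcast when the clients are built from $f_\sigma$ in place of $f$. It is a function of $W_0,\dots,W_\sigma$. If $\sigma_{j-1}=\sigma$, then by induction the two runs receive the same first $j-1$ answers, so $x_j=x_j^\sigma$.

Suppose also that $\sigma_j=\sigma+\ell$ with $\ell\ge1$. Then the term of $W_{\sigma+\ell}$ strictly lowers the landscape at some $y\in\mathcal N(x_j)$, that is,

$$
d(y,W_{\sigma+\ell})-\beta(\sigma+\ell)<f_{\sigma+\ell-1}(y)\le\min\{\beta n,\ d(y,W_\sigma)-\beta\sigma\}.
$$

Since $d(x_j,y)\le1$ and $\beta n+\beta T\le n/32$, this implies

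$$
d(x_j^\sigma,W_{\sigma+\ell})\le\min\Big\{\frac n{32}+1,\ d(x_j^\sigma,W_\sigma)+\beta\ell+2\Big\}.\tag{4}
$$

For fixed $j,\sigma,\ell$ with $\ell\ge1$ and $\sigma+\ell\le T$, let $E(j,\sigma,\ell)$ be the event (4). Let $E(j,\sigma,0)$ be the sure event. Each $E(j,\sigma,\ell)$ is determined by $W_0,\dots,W_{\sigma+\ell}$.

**Step 4: One broadcast.** We show that

$$
\mathbb P\big(E(j,\sigma,\ell)\mid W_0,\dots,W_\sigma\big)\le p(\ell):=4(4/5)^\ell+16\cdot2^{-n/8}.\tag{5}
$$

This is trivial for $\ell=0$. For $\ell\ge1$, condition on $W_0,\dots,W_\sigma$, which fixes $x_j^\sigma$, and let $X_a=d(x_j^\sigma,W_{\sigma+a})$. In the next step, this distance falls by one with probability $X_a/n$ and otherwise rises by one. Distinguishing $X_a\le n/6$ from $X_a>n/6$ gives

$$
\mathbb E\big[2^{-X_{a+1}}\mid X_a\big]=2^{-X_a}\Big(\frac12+\frac{3X_a}{2n}\Big)\le\frac34\,2^{-X_a}+2\cdot2^{-n/6}.
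$$

Iterating yields $\mathbb E[2^{-X_\ell}]\le(3/4)^\ell2^{-X_0}+8\cdot2^{-n/6}$. By Markov's inequality, the probability of (4) is at most

$$
4\big(\tfrac34\,2^\beta\big)^\ell+16\cdot2^{n/32-n/6}\le p(\ell).
$$

**Step 5: A block of broadcasts.** Fix $j$ and suppose $\sigma_{j+Q}-\sigma_j\ge n/2$. Then there are nonnegative integers $\sigma,\ell_1,\dots,\ell_Q$ with $n/2\le\sum_a\ell_a\le T-\sigma$ such that all the events

$$
E\big(j+a,\ \sigma+\ell_1+\dots+\ell_{a-1},\ \ell_a\big),\qquad a=1,\dots,Q,
$$

occur. For a fixed choice of these integers, the first $a-1$ events are determined by the part of the walk on which (5) conditions for the $a$-th. The intersection therefore has probability at most $\prod_ap(\ell_a)$.

Let $\omega(\ell)=2^{\min\{\ell,n/2\}/8}$. Whenever $\sum_a\ell_a\ge n/2$, we have $\prod_a\omega(\ell_a)\ge2^{n/16}$. Since $\frac45\,2^{1/8}\le\frac78$, we also have

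$$
\sum_{\ell=0}^Tp(\ell)\,\omega(\ell)\le4\sum_{\ell\ge0}(7/8)^\ell+16(T+1)2^{-n/16}\le48<2^6.
$$

A union bound over $\sigma,\ell_1,\dots,\ell_Q$ now gives

$$
\mathbb P\big(\sigma_{j+Q}-\sigma_j\ge n/2\big)\le(T+1)\,2^{-n/16}\Big(\sum_{\ell=0}^Tp(\ell)\,\omega(\ell)\Big)^Q\le(T+1)\,2^{-n/16+6Q}.
$$

**Step 6: Conclusion.** Apply Step 5 to the $2\rho\le T+1$ blocks starting at $j=0,Q,\dots,(2\rho-1)Q$. The probability that some block advances by $n/2$ or more is at most

$$
(T+1)^2\,2^{-n/16+6Q}\le2^{\,n/50-n/16+3n/100}=2^{-n/80}.
$$

Outside this event, $\sigma_{2\rho Q}<\rho n=T$. None of the first $2\rho Q$ broadcasts then equals $W_T$, so none is stable.

This bound holds for every fixing of the mechanism's random bits. By averaging, there is a fixed walk, and hence a fixed set of deterministic clients, for which it holds over the randomness of the mechanism alone. $\square$
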